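\documentclass{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\tp}{^{\sf T}}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{span}

\title[Integral and rational cp-factorizations]{Integral and rational
  factorizations of completely positive matrices of fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass{90C25, 15B48, 11E25, 68Q17}

\keywords{completely positive matrix, cp-factorization, integer
  cp-rank, NP-completeness, simplex algorithm}

\begin{document}

\begin{abstract}
  It is NP-complete to decide whether a $3 \times 3$ matrix has an
  integral cp-factorization, even in the interior of the completely
  positive cone. The integer cp-rank of $3 \times 3$ matrices is
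  unbounded, and we determine its order of growth. In contrast, for
  every fixed order one can decide in polynomial time whether a
  rational cp-factorization exists, and find one. We also prove the
  termination conjecture of Dutour Sikiri\'c, Sch\"urmann, and
  Vallentin for their simplex algorithm.
\end{abstract}

\maketitle

\section{Introduction}

A factorization is the natural certificate of complete positivity, and
it is easily verified when it is rational or integral. Dutour
Sikiri\'c, Sch\"urmann, and Vallentin~\cite{DSV17} showed that
rational certificates exist for all rational points in the interior of
the completely positive cone. Integral certificates are understood
only in order two. There, as conjectured by Berman and
Shaked-Monderer~\cite{BSM}, every integral completely positive matrix
has one, and eleven terms suffice. Both facts are due to Laffey and
\v{S}migoc~\cite{LS18,LS19}. From order three on there are
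exceptions~\cite[Theorem 6.4]{BSM}. This leads to the question:
\textit{For a given order $n$, can one recognize the matrices having
  an integral or a rational factorization efficiently, and how long do
  these factorizations have to be?}

We write $\CP_n = \cone\{xx\tp : x \in \R^n_{\geq 0}\}$ for the
\emph{completely positive cone}. An expression
\[
A = \sum_{i=1}^m \alpha_i x_i x_i\tp, \qquad \alpha_i > 0, \quad
x_i \in \R^n_{\geq 0} \setminus \{0\},
\]
is a \emph{cp-factorization} of $A$. It is \emph{rational} if all
$\alpha_i$ and $x_i$ are rational. It is \emph{integral} if all
$\alpha_i$ equal $1$ and all $x_i$ are integral, so that $A = BB\tp$
for a nonnegative integral matrix $B$. The least $m$ in an integral
cp-factorization is the \emph{integer cp-rank} of $A$. Numbers in the
input of an algorithm are written in binary.

Our main result is the following.

\begin{theorem}
\label{thm:hard}
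For every fixed $n \geq 3$ it is NP-complete to decide whether an
integral $n \times n$ matrix has an integral cp-factorization. The
problem is NP-hard already for matrices in the interior of $\CP_n$.
\end{theorem}

So the problem passes from trivial to NP-complete between orders two
and three. Unless $\mathrm{NP} = \mathrm{coNP}$, no family of
efficiently verifiable obstructions accounts for all the exceptions of
order three. The earlier hardness results, by Dickinson and
Gijben~\cite{DG} for real factorizations and by
Chv\'atal~\cite{Chvatal} for factorizations into $0/1$-vectors, need
matrices of growing order.

Suppose for a moment that the vectors $x_i$ may have negative
entries. Then a matrix with an integral factorization has one whose
length is bounded in terms of $n$, see~\cite{Icaza,BCIL}. Also, there
is a multiplier $s$, depending only on $n$, such that $sA$ has an
integral factorization for every integral positive semidefinite $A$,
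see~\cite{CS}. For cp-factorizations both statements fail in order
three.

\begin{theorem}
\label{thm:length}
Let $n \geq 3$. There is an $\varepsilon > 0$ such that the following
holds for all sufficiently large $H$.
\begin{enumerate}
\item[(a)] Among the $n \times n$ matrices with entries at most $H$
  which have an integral cp-factorization, the largest integer cp-rank
  lies between $\varepsilon \log H$ and $2n(n+1)\log_2(H+1)$. The
  lower bound holds in the interior of $\CP_n$.
\item[(b)] There is an integral $n \times n$ matrix $A$ with entries
  at most $H$ which has a rational cp-factorization, while no multiple
  $sA$ with $s \in \Z$ and $1 \leq s \leq \varepsilon \log H$ has an
  integral one.
\end{enumerate}
\end{theorem}

The rational problem turns out to be much easier.

\begin{theorem}
\label{thm:rational}
There is an algorithm which decides whether a rational symmetric
$n \times n$ matrix has a rational cp-factorization, and which
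computes one if it does. For every fixed $n$ it runs in polynomial
time.
\end{theorem}

The point of Theorem~\ref{thm:rational} is that it includes the
boundary of $\CP_n$. The method of Anstreicher, Burer, and
Dickinson~\cite[Section 3.3]{Dickinson} is restricted to the
interior. The simplex algorithm of Dutour Sikiri\'c, Sch\"urmann, and
Vallentin~\cite{DSV21} is analyzed under the promise that a rational
cp-factorization exists, and it comes without a polynomial time
bound. Unlike our algorithm, however, it can be used in practice. Its
authors extended it to arbitrary input and conjectured that a suitable
pivot rule makes it stop on every matrix outside of
$\CP_n$~\cite[Conjecture 3.2]{DSV21}. We confirm this.

\begin{theorem}
\label{thm:pivot}
There is an explicit pivot rule with which
\cite[Procedure 3]{DSV21} finds, for every rational symmetric matrix
$A \notin \CP_n$, a copositive matrix separating $A$ from $\CP_n$ in
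finitely many steps. With this rule the procedure stops on every input
on which it stops for some choice of pivots.
\end{theorem}

Throughout, $\langle A, B \rangle$ is the trace inner product of
symmetric matrices, and $B[x] = x\tp Bx$. We will often use that
$Ah = 0$ forces all vectors in a cp-factorization of $A$ to be
orthogonal to $h$.

\section{Proof of Theorem~\ref{thm:hard}}

Two results from number theory enter the proof. The first is due to
Manders and Adleman~\cite{MA}, see also~\cite[Problem AN1]{GJ}.

\begin{theorem}
\label{thm:MA}
Given positive integers $a, b, c$, it is NP-complete to decide whether
there are integers $x, y$ with
\begin{equation}
\label{eq:MA}
x^2 = a + by, \qquad 1 \leq x \leq c.
\end{equation}
\end{theorem}

The second is the lemma behind Cauchy's polygonal number theorem. A
proof is given by Nathanson~\cite{Nathanson}.

\begin{theorem}
\label{thm:Cauchy}
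Let $w$ and $\sigma$ be odd positive integers with $w^2 < 4\sigma$ and
$3\sigma < w^2 + 2w + 4$. Then there are four nonnegative integers
whose sum is $w$ and whose squares sum to $\sigma$.
\end{theorem}

Our first lemma will give membership in NP. It uses the pigeonhole
argument of Eisenbrand and Shmonin~\cite{ES}.

\begin{lemma}
\label{lem:short}
If an $n \times n$ matrix $A$ with entries at most $H$ has an integral
cp-factorization, then its integer cp-rank is at most
$2n(n+1)\log_2(H+1)$.
\end{lemma}

\begin{proof}
  Write $A = \sum_{i=1}^k \lambda_i v_iv_i\tp$ with positive integers
  $\lambda_i$, with $v_i \in \Z^n_{\geq 0} \setminus \{0\}$, and with
  $k$ minimal. Suppose that two different subsets $I, J$ of
  $\{1,\ldots,k\}$ satisfy
  $\sum_{i \in I} v_iv_i\tp = \sum_{i \in J} v_iv_i\tp$. We may take
  them disjoint, and then both are nonempty. Subtracting
  $\min_{i \in I} \lambda_i$ from the coefficients in $I$ and adding
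  it to those in $J$ lowers $k$, which is impossible.

  So the $2^k$ subset sums are different. Their entries are integers
  between $0$ and $H$, hence $2^k \leq (H+1)^{n(n+1)/2}$. It remains
  to write every $\lambda_i$ as a sum of four squares.
\end{proof}

The second lemma moves examples of rank two into the interior of the
cone.

\begin{lemma}
\label{lem:lift}
Let $A$ be an integral positive semidefinite $3 \times 3$ matrix of
rank two with positive entries. Suppose that $Ah = 0$ for some
$h \in \Z^3$ with $h_3 = 1$. Put
\[
A_3 = A + e_3e_3\tp, \qquad
A_{n+1} = \begin{pmatrix} A_n & 0 \\ 0 & 0 \end{pmatrix} +
\mathbf{1}\mathbf{1}\tp \quad (n \geq 3),
\]
where $\mathbf{1} \in \Z^{n+1}$ is the all-ones vector. Then $A_n$
lies in the interior of $\CP_n$. It has an integral cp-factorization
with $m + n - 2$ terms if and only if $A$ has one with $m$ terms.
\end{lemma}

\begin{proof}
  The matrix $A_3$ and all symmetric matrices near it are positive
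  definite and have positive entries. In order three such matrices are
  completely positive~\cite{MM}. Now assume that $A_n$ is an interior
  point, and let $X$ be symmetric and close to $A_{n+1}$. The vector
  $u = Xe_{n+1}/\sqrt{X_{n+1,n+1}}$ is close to $\mathbf{1}$. The
  matrix $X - uu\tp$ has last row and column zero, and its remaining
  block is close to $A_n$. So $X \in \CP_{n+1}$.

  Each step of the construction has the form $C \mapsto C + ff\tp$,
  where $f$ is nonnegative and integral, and where some integral
  vector $g$ satisfies $Cg = 0$ and $f\tp g = 1$. Indeed, take $g = h$
  or $g = e_{n+1}$. Let $C + ff\tp = \sum_i v_iv_i\tp$ be an integral
  cp-factorization. Then $\sum_i (v_i\tp g)^2 = 1$, so exactly one
  vector $v_j$ is not orthogonal to $g$, and
  \[
  f = (C + ff\tp)g = (v_j\tp g)v_j = \pm v_j.
  \]
  By nonnegativity $v_j = f$. Thus the integral cp-factorizations of
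  $C + ff\tp$ are those of $C$ with the term $ff\tp$ added.
\end{proof}

The third lemma is the core of the proof. It concerns seven integers
in an interval whose sum and sum of squares are prescribed. We will
force five of them to be relatively small. Once the sum of these five
is known, Theorem~\ref{thm:Cauchy} leaves some freedom for the sum of
their squares. So the other two integers only have to lie in a thin
strip along an arc of an ellipse. In a suitable, very skew basis of
$\Z^2$, the lattice points in this strip are exactly those on the
parabolic arc~\eqref{eq:MA}.

\begin{lemma}
\label{lem:seven}
From positive integers $a,b,c$ one can compute in polynomial time
positive integers $U, S, Q$ with
\begin{equation}
\label{eq:side}
Q \equiv S \pmod 2, \qquad S < 7U, \qquad S^2 < 7Q, \qquad Q < US,
\end{equation}
such that \eqref{eq:MA} has an integral solution if and only if the
system
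\begin{equation}
\label{eq:seven}
z_1 + \cdots + z_7 = S, \qquad z_1^2 + \cdots + z_7^2 = Q, \qquad
0 \leq z_i \leq U
\end{equation}
has an integral solution.
\end{lemma}

\begin{proof}
  Put
  \begin{gather*}
  M = 100\max\{a,b,c\}, \qquad r = M^2, \qquad q = M^{10}, \\
  \rho = 2r^2 + 2r + \tfrac{13}{10}, \qquad \kappa = \rho q^2, \qquad
  D = rq\bigl(c + \tfrac12\bigr).
  \end{gather*}
  Then $\kappa$ is an even integer, $D$ is an integer,
  $2r^2 \leq \rho \leq 3r^2$, and $D \leq rqM \leq \kappa/2$. Define
  \begin{gather*}
  p_2 = \tfrac12 \kappa b(rq+1), \qquad
  p_1 = p_2 + \tfrac12 \kappa bq, \\
  U = p_1 + D, \qquad S = p_1 + p_2, \qquad
  Q = p_1^2 + p_2^2 + \kappa a.
  \end{gather*}
  Conditions~\eqref{eq:side} hold because $\kappa$ is even, $S < 2U$,
  $S^2 < 2Q$, and
  $US > p_1S = p_1^2 + p_2^2 + \frac12 \kappa bqp_2 > Q$.

\smallskip

  We begin by rewriting the system. For integers $z_1, \ldots, z_7$
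  with sum $S$ let
  \[
  d = z_1 - p_1, \qquad w = z_3 + \cdots + z_7, \qquad
  \sigma = z_3^2 + \cdots + z_7^2,
  \]
  so that $z_2 = p_2 - d - w$. The equations
  \begin{equation}
  \label{eq:change}
  d = rw + x, \qquad w = qx + y
  \end{equation}
  define a bijection between the pairs $(d,w) \in \Z^2$ and the pairs
  $(x,y) \in \Z^2$. We have
  \[
  2p_1d - 2p_2(d+w) = \kappa b\bigl(qd - (rq+1)w\bigr) = -\kappa by.
  \]
  Therefore $z_1^2 + \cdots + z_7^2 = Q$ is equivalent to
  \begin{equation}
  \label{eq:first}
  d^2 + (d+w)^2 + \sigma = \kappa(a + by).
  \end{equation}
  By~\eqref{eq:change},
  \[
  d^2 + (d+w)^2 = \bigl(\rho - \tfrac{3}{10}\bigr)w^2 + (4r+2)wx + 2x^2,
  \qquad \rho w^2 = \kappa x^2 + \rho y(2qx+y).
  \]
  So \eqref{eq:first} is in turn equivalent to
  \begin{equation}
  \label{eq:second}
  \sigma - \tfrac{3}{10}w^2 + E = \kappa(a + by - x^2),
  \end{equation}
  where $E = \rho y(2qx+y) + (4r+2)(qx+y)x + 2x^2$. If $|x| \leq 5M$
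  and $|y| \leq 3M^2$, then
  \begin{equation}
  \label{eq:error}
  |E| \leq 99qM^7 + 150qM^4 + 50M^2 \leq q^2/1000.
  \end{equation}

\smallskip

  Suppose that $x,y$ solve~\eqref{eq:MA}. Then $1 \leq x \leq M$ and
  $|y| \leq M^2$. Define the integers $d,w$ by~\eqref{eq:change} and
  the integer $\sigma$ by~\eqref{eq:first}. We have
  \[
  q/2 \leq w \leq d = rqx + ry + x \leq D.
  \]
  Equation~\eqref{eq:first} gives $\sigma \equiv w \pmod 2$, and
  \eqref{eq:second} and \eqref{eq:error} give
  \[
  \bigl|\sigma - \tfrac{3}{10}w^2\bigr| \leq q^2/1000 \leq w^2/250.
  \]
  Choose $z_7 \in \{0,1\}$ so that $w - z_7$ and $\sigma - z_7$ are
  odd. Since $w \geq q/2 > 100$, the last estimate implies
  \[
  3(\sigma - z_7) < (w - z_7)^2 < 4(\sigma - z_7).
  \]
  Theorem~\ref{thm:Cauchy} provides nonnegative integers
  $z_3, \ldots, z_6$ with sum $w - z_7$ and with sum of squares
  $\sigma - z_7$. Put $z_1 = p_1 + d$ and $z_2 = p_2 - d - w$. All
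  seven numbers lie between $0$ and $U$, because $0 \leq w \leq d \leq D$
  and $2D \leq \kappa \leq p_2$. By~\eqref{eq:first} they
  solve~\eqref{eq:seven}.

\smallskip

  Conversely, take a solution of~\eqref{eq:seven}, ordered so that
  $z_1 \geq z_2 \geq \cdots \geq z_7$. Then $d \leq D$, $w \geq 0$,
  $0 \leq \sigma \leq w^2$, and $\sigma \leq wz_2$. We first show that
  $x$ and $y$ are small. The equation for the sum of squares reads
  $d(z_1+p_1) - (d+w)(z_2+p_2) + \sigma = \kappa a$, that is,
  \[
  d\,(z_1 - z_2 + p_1 - p_2) = wp_2 + (wz_2 - \sigma) + \kappa a.
  \]
  The right hand side exceeds $wp_2 \geq 0$. The second factor on the
  left is positive and equals $\kappa bq + 2d + w$. Hence $d > 0$ and,
  using $d \leq \kappa/2$,
  \[
  \tfrac12 \kappa brq\, w \leq (p_2 - d)w \leq d(\kappa bq + 2d)
  \leq 2\kappa bq\, d.
  \]
  So $w \leq 4d/r$. In particular $w \leq d$ and $w \leq 4qM$. Now
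  \eqref{eq:first} yields
  \[
  0 \leq \kappa(a+by) \leq 6d^2 \leq 6r^2q^2M^2 \leq 3\kappa M^2,
  \]
  and so $|y| \leq 3M^2$. It follows that the integer $x = (w-y)/q$
  satisfies $0 \leq x \leq 5M$.

  Thus \eqref{eq:error} applies, and the left hand side
  of~\eqref{eq:second} has absolute value at most
  \[
  w^2 + |E| \leq 17q^2M^2 < 2q^2M^4 \leq \kappa.
  \]
  As it is an integral multiple of $\kappa$, it vanishes. This means
  $x^2 = a + by$. If $x$ were zero, we would get $w = y < 0$. So
  $x \geq 1$. Finally, $w \leq d/r \leq q(c + \frac12)$ shows that
  $x = (w-y)/q < c+1$. Hence $x,y$ solve~\eqref{eq:MA}.
\end{proof}

It remains to express system~\eqref{eq:seven} by a matrix.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
  The vectors in an integral cp-factorization have entries bounded by
  the largest entry of the matrix. So by Lemma~\ref{lem:short} the
  problem lies in NP, even if $n$ is part of the input.

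  For hardness, take $a,b,c$ as in Theorem~\ref{thm:MA} and $U,S,Q$ as
  in Lemma~\ref{lem:seven}. Let
  \[
  A = \begin{pmatrix} 1 & 0 \\ 0 & 1 \\ U & -1 \end{pmatrix}
  \begin{pmatrix} 7 & S \\ S & Q \end{pmatrix}
  \begin{pmatrix} 1 & 0 & U \\ 0 & 1 & -1 \end{pmatrix}.
  \]
  Its off-diagonal entries are $S$, $7U - S$, and $US - Q$.
  By~\eqref{eq:side}, $A$ is positive semidefinite of rank two and has
  positive entries. Its kernel contains $h = (-U,1,1)\tp$.

  The nonzero vectors in $\Z^3_{\geq 0}$ which are orthogonal to $h$
  are the vectors $(s, z, Us - z)\tp$ with integers $s \geq 1$ and
  $0 \leq z \leq Us$. A family of them is an integral cp-factorization
  of $A$ exactly when
  \[
  \sum_i s_i^2 = 7, \qquad \sum_i s_iz_i = S, \qquad \sum_i z_i^2 = Q.
  \]
  If all $s_i$ equal $1$, this is system~\eqref{eq:seven}. Otherwise
  one of them, say $s_1$, equals $2$ and the others equal $1$. Then
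  $z_1 \equiv Q - S \equiv 0 \pmod 2$. So the first vector is twice an
  integral vector and can be replaced by four copies of that vector,
  which takes us back to the first case.

  Thus $A$ has an integral cp-factorization if and only if
  \eqref{eq:MA} is solvable. By Lemma~\ref{lem:lift} the same is true
  for the matrix $A_n$, which lies in the interior of $\CP_n$ and is
  computed in polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:length}}

We work in a plane whose nonnegative lattice points are generated by
a long chain of solutions of a Pell equation. Oertel and
Sch\"urmann~\cite[Section 5]{OS} found an infinite chain of this kind
as the set of minimal vectors of a quadratic form on an irrational
cone. Here we cut off a finite piece and count.

Let $k$ be a positive integer and $T = 100k - 1$. Define $y_0 = 0$,
$y_1 = 1$, and $y_{i+1} = 3y_i - y_{i-1}$. Then
$2y_i \leq y_{i+1} \leq 3y_i$ for $i \geq 1$. The vectors
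\[
v_i = (y_i,\; y_{i+1},\; y_{T-i})\tp \in \Z^3_{\geq 0}, \qquad
i = 0, \ldots, T,
\]
have entries at most $3^T$. They satisfy $v_{i+1} = 3v_i - v_{i-1}$,
so they span a plane $L$. The first two coordinates of $v_0$ and $v_1$
form a basis of $\Z^2$. Hence $v_0, v_1$ is a basis of the lattice
$L \cap \Z^3$, and $L = h^\perp$ for some $h \in \Z^3$ with $h_3 = 1$.

Fix a symmetric matrix $F$ with $F[av_0 + bv_1] = a^2 + 3ab + b^2$. We
call $\langle F, A \rangle$ the \emph{weight} of $A$.

\begin{lemma}
\label{lem:chain}
Every $v \in L \cap \Z^3_{\geq 0}$ can be written as
$v = av_i + bv_{i+1}$ with $0 \leq i < T$ and $a,b \in \Z_{\geq 0}$.
For every such representation, $F[v] = a^2 + 3ab + b^2 \geq a + b$.
\end{lemma}

\begin{proof}
  The first and the third coordinate determine a point of $L$. Along
  $v_0, \ldots, v_T$ their ratio increases from $0$ to $\infty$. So
  the cones spanned by the pairs $v_i, v_{i+1}$ cover
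  $L \cap \R^3_{\geq 0}$. By the recurrence, each pair is a basis of
  $L \cap \Z^3$. The formula for $F[v]$ follows by induction on $i$
  from $av_i + bv_{i+1} = -bv_{i-1} + (a+3b)v_i$ and
  \[
  b^2 - 3b(a+3b) + (a+3b)^2 = a^2 + 3ab + b^2. \qedhere
  \]
\end{proof}

\begin{lemma}
\label{lem:count}
Fewer than $2^{23k}$ matrices $A$ with $Ah = 0$ have weight at most
$T$ and an integral cp-factorization with at most $k$ terms.
\end{lemma}

\begin{proof}
  All vectors of such a factorization lie in $L$. After adding zero
  vectors we can list them as $a_jv_{i_j} + b_jv_{i_j+1}$, for
  $j = 1, \ldots, k$, with $0 \leq i_1 \leq \cdots \leq i_k < T$ and
  $a_j, b_j \in \Z_{\geq 0}$. By Lemma~\ref{lem:chain},
  $\sum_j (a_j + b_j) \leq \langle F, A \rangle \leq T$. So the number
  of lists is at most
  \[
  \binom{T+k}{k}\binom{T+2k}{2k} \leq (101e)^k(51e)^{2k} < 2^{23k}.
  \qedhere
  \]
\end{proof}

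\begin{proof}[Proof of Theorem~\ref{thm:length}]
  Choose $k$ maximal with $T\,9^T + n \leq H$. Then $k$ is of order
  $\log H$.

\smallskip

  The upper bound in (a) is Lemma~\ref{lem:short}. For the lower bound
  consider the matrices
  \[
  \sum_{i \in I} v_iv_i\tp, \qquad
  \{1,2\} \subseteq I \subseteq \{1, \ldots, T\}.
  \]
  Their weight is $|I| \leq T$. Their upper left entries
  $\sum_{i \in I} y_i^2$ are pairwise different, because
  $y_{i+1}^2 \geq 4y_i^2$. So there are $2^{T-2} > 2^{23k}$ of them,
  and by Lemma~\ref{lem:count} one of them has integer cp-rank larger
  than $k$. It has rank two, and its entries are positive and at most
  $T\,9^T$. Lemma~\ref{lem:lift} turns it into an interior point of
  $\CP_n$ with entries at most $H$, whose integer cp-rank is finite
  and larger than $k$.

\smallskip

  For (b) we may assume $n = 3$, since we can add zero rows and
  columns. Write $T = 2m+1$. Comparing the principal submatrices given
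  by the first and the third coordinate, we find
  \[
  v_{m+1}v_{m+1}\tp - v_mv_m\tp = \eta\,(v_Tv_T\tp - v_0v_0\tp),
  \qquad \eta = \frac{y_{m+1}^2 - y_m^2}{y_T^2}.
  \]
  Here $0 < \eta \leq 4^{-m}$, because $y_T \geq 2^my_{m+1}$. Therefore
  the matrices
  \[
  B_j = v_mv_m\tp + (1 + j\eta)\,v_Tv_T\tp + (1 - j\eta)\,v_0v_0\tp,
  \qquad j = 0, \ldots, 4^m - 1,
  \]
  are integral, pairwise different, and given by rational
  cp-factorizations. They have weight $3$, and their entries are at
  most $3 \cdot 9^T \leq H$.

  Let $1 \leq s \leq k/3$. The weight of $sB_j$ is at most $k$, so by
  Lemma~\ref{lem:chain} an integral cp-factorization of $sB_j$ has at
  most $k$ terms. By Lemma~\ref{lem:count} such a factorization exists
  for fewer than $2^{23k}$ values of $j$. As
  $k\,2^{23k} < 2^{100k-2} = 4^m$, there is a $j$ for which it exists
  for none of these $s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rational}}

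We use the following consequence of Collins' cylindrical algebraic
decomposition~\cite{Collins}, see also~\cite[Chapter 11]{BPR}, and of
polynomial time factorization of polynomials~\cite{LLL}.

\begin{theorem}
\label{thm:CAD}
Let $Z \subseteq \R^k$ be given by a first-order formula over the
reals with rational coefficients. One can decide whether $Z$ is
empty. If it is not, one can compute a point of $Z$, given by the
minimal polynomial of a real algebraic number $\theta$ and by
coordinates in $\Q(\theta)$. If moreover $Z$ is open, one can compute
a rational point of $Z$. When the degrees and the number of free and
bound variables are bounded, all this takes polynomial time.
\end{theorem}

For convex semialgebraic sets, integral and rational points can be
found by passing repeatedly to smaller rational subspaces, as was done
by Khachiyan and Porkolab~\cite{KP} and by Safey El Din and
Zhi~\cite{SZ}. The set of cp-factorizations with a given number of
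terms is in general not convex. We adapt the idea by keeping one
subspace for every possible support.

Suppose that for every nonempty $I \subseteq \{1, \ldots, n\}$ we are
given a rational subspace $L_I$ of
$\R^I = \{x \in \R^n : x_i = 0 \text{ for } i \notin I\}$. The set
\[
C_I = \{x \in L_I : x_i > 0 \text{ for all } i \in I\}
\]
is open in $L_I$. We call a cp-factorization of $A$
\emph{admissible} if all its vectors lie in $\bigcup_I C_I$. Let $Z_I$
be the set of vectors in $C_I$ which occur in some admissible
cp-factorization of $A$. Finally, put
\[
K = \cone\Bigl\{xx\tp : x \in \bigcup_I C_I\Bigr\}, \qquad
E = \lin\Bigl\{xx\tp : x \in \bigcup_I L_I\Bigr\}.
\]

\begin{lemma}
\label{lem:stable}
Suppose that $\lin Z_I = L_I$ for all $I$, and that not all $L_I$ are
zero. Then $A$ lies in the interior of $K$ relative to $E$.
\end{lemma}

\begin{proof}
  By averaging finitely many admissible cp-factorizations we obtain an
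  admissible cp-factorization $A = \sum_i \alpha_i x_ix_i\tp$ in
  which, for every $I$, the vectors $x_i \in C_I$ span $L_I$. In
  particular $A \in K$.

  If $A$ is not an interior point, then some nonzero $B \in E$ is
  nonnegative on $K$ and satisfies $\langle A, B \rangle = 0$. So
  $B[x_i] = 0$ for all $i$. Thus every $x_i \in C_I$ is a local
  minimizer of $x \mapsto B[x]$ on $L_I$, which gives $x_i\tp By = 0$
  for all $y \in L_I$. Since these $x_i$ span $L_I$, we get $B[y] = 0$
  for all $y \in L_I$. Hence $B$ is orthogonal to $E$, a
  contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
  Let $A \neq 0$ and $N = n(n+1)/2$. The algorithm starts with
  $L_I = \R^I$. In each round it replaces all the spaces $L_I$ by
  \[
  L_I' = \lin\bigl(\Q^n \cap \lin Z_I\bigr)
  \subseteq \lin Z_I \subseteq L_I,
  \]
  and it does so until nothing changes. This takes at most $n2^n$
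  rounds. At the start, every rational cp-factorization of $A$ is
  admissible. This property is preserved: a vector with support $I$ in
  such a factorization lies in $\Q^n \cap Z_I$, and hence in $L_I'$.

\smallskip

  A round is carried out as follows. By Carath\'eodory's theorem, a
  vector $x \in C_I$ lies in $Z_I$ if and only if, for some
  $\alpha > 0$, the matrix $A - \alpha xx\tp$ is a sum of at most $N$
  matrices $yy\tp$ with $y \in \bigcup_J C_J$. This is a first-order
  formula whose degrees and number of variables are bounded in terms
  of $n$. We apply Theorem~\ref{thm:CAD} to the sets of linearly
  independent $k$-tuples in $Z_I$, for $k = 1, \ldots, n$. This gives
  a basis of $\lin Z_I$ over a number field $\Q(\theta)$, and from it
  we get linear equations for $\lin Z_I$ over $\Q(\theta)$. Expanding
  their coefficients in the power basis of $\Q(\theta)$ yields
  rational linear equations for $L_I'$.

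\smallskip

  When the rounds end, $\lin Z_I = L_I$ holds for all $I$. If all
  $L_I$ are zero, then there is no admissible cp-factorization. So
  there is no rational one, and the algorithm reports this.

  Otherwise Lemma~\ref{lem:stable} applies. In the rest of the proof,
  interiors are taken relative to $E$. The matrix $A$ is an interior
  point of a simplex with at most $N+1$ vertices, all lying in
  $K$. Every vertex is a sum of at most $N$ matrices $xx\tp$ with
  $x \in \bigcup_I C_I$. Consider the tuples
  \[
  (x_{I,j}) \in \prod_{I : L_I \neq 0} C_I^{\,N(N+1)}
  \]
  for which $A$ is an interior point of
  $\cone\{x_{I,j}x_{I,j}\tp\}$, and let $\Omega$ be the set of these
  tuples. We have just seen that $\Omega$ is nonempty. It is open in
  the product of the spaces $L_I^{N(N+1)}$, because an interior point
  of a finitely generated cone stays interior when the generators move
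  slightly within $E$. The interior condition is first-order: it says
  that $B = 0$ is the only $B \in E$ with
  $\langle A, B \rangle \leq 0$ and $B[x_{I,j}] \geq 0$ for all $I,j$.

  Using coordinates with respect to rational bases of the $L_I$, we
  compute a rational tuple in $\Omega$ by Theorem~\ref{thm:CAD}. Then
  \[
  A = \sum_{I,j} \alpha_{I,j}\,x_{I,j}x_{I,j}\tp, \qquad
  \alpha_{I,j} \geq 0,
  \]
  is a feasible linear program with rational data. A rational
  solution, with the zero terms omitted, is a rational
  cp-factorization of $A$.

\smallskip

  For fixed $n$ the algorithm consists of a bounded number of steps,
  each of which takes time polynomial in the size of its input. So the
  total running time is polynomial.
\end{proof}

\section{Proof of Theorem~\ref{thm:pivot}}

We recall the setting of~\cite{DSV21}. A symmetric matrix $B$ is
\emph{copositive} if $B[x] \geq 0$ for all $x \in \R^n_{\geq 0}$. The
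procedure moves between the vertices of the locally finite polyhedron
\[
\mathcal{R} = \{B : B[v] \geq 1 \text{ for all }
v \in \Z^n_{\geq 0} \setminus \{0\}\},
\]
which consists of copositive matrices. To a vertex $P$ belongs the
full-dimensional polyhedral cone
\[
\mathcal{V}(P) = \cone\{vv\tp : v \in \Z^n_{\geq 0},\; P[v] = 1\}
\subseteq \CP_n.
\]
Directly from the definitions,
\begin{equation}
\label{eq:optimal}
\langle X, P \rangle \leq \langle X, B \rangle \quad
\text{for all } X \in \mathcal{V}(P) \text{ and } B \in \mathcal{R}.
\end{equation}

The procedure starts at a vertex $P_0$. At the current vertex $P$ it
stops with a rational cp-factorization if $A \in \mathcal{V}(P)$, and
with the separating matrix $P$ if $\langle A, P \rangle < 0$.
Otherwise the pivot rule selects a generator $R$ of an extreme ray of
the dual cone $\mathcal{V}(P)^*$ with $\langle A, R \rangle < 0$. If
$R$ is copositive, the procedure stops with the separating matrix
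$R$. If not, it moves to the neighboring vertex $P + \lambda R$, where
$\lambda > 0$. Since $\langle A, P \rangle$ decreases strictly, no
vertex is visited twice.

We need the following finiteness result \cite[Lemma 2.4]{DSV17}.

\begin{lemma}
\label{lem:polytope}
If $A_0$ is an interior point of $\CP_n$, then
$\{B \in \mathcal{R} : \langle A_0, B \rangle \leq \mu\}$ is a
polytope for all large $\mu$. In particular, for each $\mu$ it
contains only finitely many vertices of $\mathcal{R}$.
\end{lemma}

Our rule is the parametric rule of Gass and Saaty~\cite{GS}, also
known as the shadow vertex rule. Fix a rational matrix $A_0$ in the
interior of $\mathcal{V}(P_0)$, for instance the sum of its
generators. \emph{Among the generators $R$ of extreme rays of
  $\mathcal{V}(P)^*$ with $\langle A, R \rangle < 0$, select one which
  minimizes}
\begin{equation}
\label{eq:ratio}
\frac{\langle A_0, R \rangle}{-\langle A, R \rangle}.
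\end{equation}
Ties may be broken arbitrarily.

\begin{lemma}
\label{lem:ray}
For every vertex $P$ visited under this rule there is a $\tau \geq 0$
with $A_0 + \tau A \in \mathcal{V}(P)$.
\end{lemma}

\begin{proof}
  For $P_0$ take $\tau = 0$. Suppose that
  $A_0 + \tau A \in \mathcal{V}(P)$, that the rule selects $R$, and
  let $\tau'$ be the corresponding value of~\eqref{eq:ratio}. From
  $\langle A_0 + \tau A, R \rangle \geq 0$ we get $\tau' \geq \tau$.
  Put $X = A_0 + \tau' A$. Every generator $R'$ of an extreme ray of
  $\mathcal{V}(P)^*$ satisfies $\langle X, R' \rangle \geq 0$. For
  $\langle A, R' \rangle \geq 0$ this follows from $\tau' \geq \tau$,
  and for $\langle A, R' \rangle < 0$ from the minimality of $\tau'$.
  So $X \in \mathcal{V}(P)$. As $\langle X, R \rangle = 0$, the matrix
  $X$ is a conic combination of matrices $vv\tp$ with
  $v \in \Z^n_{\geq 0}$, $P[v] = 1$, and $R[v] = 0$. Hence
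  $X \in \mathcal{V}(P + \lambda R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
  The matrix $A_0$ is an interior point of $\CP_n$. By
  Lemma~\ref{lem:polytope}, the procedure stops provided that
  $\langle A_0, P \rangle$ is bounded above on the visited vertices
  $P$ at which it does not stop. Let $P$ be such a vertex, so that
  $\langle A, P \rangle \geq 0$, and let $\tau$ be as in
  Lemma~\ref{lem:ray}.

  Suppose that $A \notin \CP_n$. Since $\CP_n$ is closed, there is a
  $\tau_0 > 0$ with $A + A_0/t \notin \CP_n$ for all $t > \tau_0$.
  Hence $\tau \leq \tau_0$, and \eqref{eq:optimal} gives
  \[
  \langle A_0, P \rangle \leq \langle A_0 + \tau A, P \rangle \leq
  \langle A_0 + \tau A, P_0 \rangle \leq
  \langle A_0, P_0 \rangle + \tau_0\,|\langle A, P_0 \rangle|.
  \]
  So the procedure stops, necessarily with a separating copositive
  matrix.

  Now suppose that $A \in \CP_n$ and that the procedure stops for some
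  choice of pivots. Then $A \in \mathcal{V}(P^*)$ for some vertex
  $P^*$. By~\eqref{eq:optimal},
  \[
  \langle A_0 + \tau A, P \rangle \leq
  \langle A_0 + \tau A, P^* \rangle
  \quad \text{and} \quad
  \langle A, P^* \rangle \leq \langle A, P \rangle.
  \]
  Therefore $\langle A_0, P \rangle \leq \langle A_0, P^* \rangle$,
  and the procedure also stops under our rule.
\end{proof}

\end{document}
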